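# Continuous Forests for Large-scale Regression: Each Tree Removes One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertical methods for large-scale regression cut the feature space into cells and train on the cells in parallel. Their predictions jump at the cell boundaries. Hang, Chen and Suykens proposed to remove the jumps by combining several partitions in a forest. We determine when this is possible and what it costs. Suppose that each of $T\ge2$ partitions divides $n$ samples in dimension $d$ into convex cells holding at most $N$ samples. For $\alpha$-Hölder targets, the minimax pointwise squared error of a continuous forest, optimized over partitions, local learners and aggregation rules, has order
$$n^{-\frac{2\alpha}{2\alpha+d}}+N^{-\frac{2\alpha}{2\alpha+(d+1-T)_+}}.$$
Thus exactly $d+1$ trees are needed to make continuity free of cost. With too few trees for the given cell size, every rate-optimal forest has jumps as large as its error. We also determine, up to logarithmic factors, how many bits the cells must then exchange to restore continuity. For cells of arbitrary shape, the critical number of trees drops to $d^{1/2+o(1)}$. The lower bounds are topological.

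## 1 Introduction

A regression problem that is too large for one machine is usually divided in one of two ways. *Horizontal methods* split the sample at random and average the resulting predictors (Zhang et al., 2015). *Vertical methods* split the feature space into cells and give each cell its own learner. Vertical methods can retain optimal or nearly optimal rates (Meister and Steinwart, 2016; Szabó et al., 2025). However, neighboring learners use different data, so their predictions disagree along the common boundary.

Several remedies are known. Park et al. (2011) and Park and Apley (2018) tie neighboring Gaussian processes together along the boundaries, which couples the local problems. Szabó et al. (2025) and Bianco and Klein (2026) blend the predictions of several regions. Hang et al. (2019) asked for a method that is both fully parallel and free of boundary discontinuities. Their two-stage best-scored random forest (TBRF) averages $T$ parent trees built on different partitions, and they argue informally that the jumps fade as $T$ grows. A finite TBRF still jumps, as do the finite Mondrian and tessellation forests for which minimax rates are known (Mourtada et al., 2020; O'Reilly and Tran, 2024). To our knowledge, no lower bound has been available on the statistical price of continuity.

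This paper gives matching upper and lower bounds on that price. Write $m=n/N$ for the factor by which partitioning reduces the data per machine. The results are as follows.

*(i)* We find the minimax rate of continuous forests with $T$ convex partitions. Such a forest can be rate-optimal if and only if
$$m\lesssim n^{\min\{T-1,\,d\}/(2\alpha+d)}.$$
Every additional tree, up to the $(d+1)$-st, therefore multiplies the admissible number of machines by a power of $n$. An explicit, infinitely differentiable forest attains the bound.

*(ii)* The obstruction persists if small jumps are tolerated. For $T\le d$ and $m$ beyond this limit, the jumps of any rate-optimal forest have the same order as its error.

*(iii)* In that regime, continuity requires $m^{T/d}K^{1-T/d}$ bits of communication, up to logarithmic factors, and this many suffice. Here $K$ is the effective number of parameters. The lower bound also covers partitions selected with the help of the responses.

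*(iv)* With non-convex cells, about $\sqrt{d\log d}$ trees make continuity free, whereas $\sqrt d$ trees do not.

Section 2 defines the class of methods and constructs our forest. Section 3 states and discusses the main results. Section 4 develops the error analysis, Section 5 contains all proofs, and Section 6 concludes.

## 2 Establishment of the Main Algorithm

### 2.1 Notations

Let $\mathcal X=[0,1]^d$. We observe
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent standard Gaussian variables. We work conditionally on the design $X_1,\dots,X_n\in\mathcal X$ and on the random seed of the method.

Fix $\alpha>0$ and put $s=\lceil\alpha\rceil-1$. The class $\mathcal H$ consists of the functions whose derivatives of orders $0,\dots,s$ are bounded by one, and whose derivatives of order $s$ are $(\alpha-s)$-Hölder with constant one.

We write $|A|$ for the volume of $A$, $\nu(A)$ for the number of design points in $A$, and $Q(x,r)=x+[-r,r]^d$. The risk and the squared jump size of a predictor are
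$$\mathcal R(\hat f)=\sup_{f\in\mathcal H}\sup_{x\in\mathcal X}\mathbb E_f\big(\hat f(x)-f(x)\big)^2,$$
$$\mathcal J(\hat f)=\sup_{f\in\mathcal H}\sup_{x\in\mathcal X}\limsup_{x'\to x}\mathbb E_f\big(\hat f(x')-\hat f(x)\big)^2 .$$
The triangle inequality gives $\mathcal J\le4\mathcal R$. Unless stated otherwise, constants depend only on $d,\alpha,T$ and the constant $\kappa$ of Assumption 1 below.

### 2.2 Vertical Ensembles

Let $\mathcal V_1,\dots,\mathcal V_T$ be finite Borel partitions of $\mathcal X$, and let $V_t(x)$ be the cell of $\mathcal V_t$ containing $x$. Cells of different partitions are always counted separately. Sample $i$ is *visible* from $x$ if $X_i\in V_t(x)$ for some $t$.

**Definition.** A predictor $\hat f$ is a *vertical ensemble with $T$ trees* if, for each $x$, the value $\hat f(x)$ is a measurable function of the responses visible from $x$.

- It has *load* $N$ if $\nu(V)\le N$ for every cell $V$.
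- It is *convex* if all cells are convex.
- It is *continuous* if $x\mapsto\hat f(x)$ is continuous for every response vector.

The partitions and the prediction rule may depend on the entire design. Axis-parallel trees, oblique trees and Voronoi diagrams all give convex ensembles. In particular, the definition covers TBRF with its adaptive stage-one partition and any procedure inside the cells, including best-scored child trees and kernel machines. It also allows the $T$ cells containing $x$ to pool their raw data.

### 2.3 Tapered Forest

Let $T\ge2$, and put
$$q=\min\{T-1,d\},\qquad k=d-q=(d+1-T)_+ .$$
We use $q+1$ trees and give any further trees weight zero. Choose $0<w\le h\le1$ such that $1/w$ and $1/h$ are integers. For a box $A$, let $P_A$ be the least squares polynomial of degree at most $s$ fitted to the samples in $A$.

*Stage one.* Tree $t\in\{1,\dots,q+1\}$ cuts each of the first $q$ coordinates at those points $w(j+t/(q+1))$, $j\in\mathbb Z$, that lie in $(0,1)$. Its cells have the form $V=V'\times[0,1]^k$, where the sides of $V'$ lie between $w/(q+1)$ and $w$.

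*Stage two.* Divide $[0,1]^k$ into cubes $U$ of side $h$. Let $(\zeta_U)$ be a smooth nonnegative partition of unity. We take $\zeta_U$ supported in the concentric cube of side $3h$, with derivatives of order $r$ of size $O(h^{-r})$. The child predictor on $V$ is
$$g_V(x)=\sum_U\zeta_U(x_{q+1},\dots,x_d)\,P_{V'\times U}(x).$$
For $k=0$ this means $g_V=P_V$.

*Ensemble.* Let $\chi:\mathbb R\to[0,1]$ be smooth and $1$-periodic. We require it to vanish near $\mathbb Z$ and to equal one at distance at least $1/(2q+2)$ from $\mathbb Z$. Set
$$a_t(x)=\prod_{j=1}^q\chi\Big(\frac{x_j}{w}-\frac t{q+1}\Big),\qquad
\hat f(x)=\frac{\sum_t a_t(x)\,g_{V_t(x)}(x)}{\sum_t a_t(x)}.\tag{1}$$
Each coordinate contributes a factor smaller than one to at most one $a_t$. There are $q$ coordinates and $q+1$ trees, so the denominator is at least one. Since $a_t$ vanishes near every cut of tree $t$, the forest (1) is infinitely differentiable. Each child is trained on its own cell alone.

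## 3 Main Results and Statements

### 3.1 Fundamental Assumption

**Assumption 1.** For some $\kappa\ge1$ and every convex $C\subset\mathcal X$,
$$\kappa^{-1}n|C|-\kappa\log n\le\nu(C)\le\kappa\,(n|C|+\log n).$$
Moreover, $n\ge3$ and $C_0(\log n)^{1+d/(2\alpha)}\le N\le n$ for a sufficiently large constant $C_0$.

This assumption is in force throughout. An i.i.d. design whose density is bounded away from zero and infinity satisfies the first condition with probability at least $1-1/n$. Indeed, the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005) give the condition for all ellipsoids. It passes to convex sets by John's theorem: every convex body lies between an ellipsoid and its concentric $d$-fold dilate (Ball, 1997).

### 3.2 Learning Rates for Continuous Forests

**Theorem 1.** *Let $T\ge2$ and $k=(d+1-T)_+$. Over all continuous convex ensembles with $T$ trees and load $N$,*
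$$\inf_{\hat f}\mathcal R(\hat f)\asymp n^{-\frac{2\alpha}{2\alpha+d}}+N^{-\frac{2\alpha}{2\alpha+k}},\tag{2}$$
*and the tapered forest (1) attains this order. Consequently, the rate $n^{-2\alpha/(2\alpha+d)}$ is attainable if and only if*
$$m\lesssim n^{\min\{T-1,d\}/(2\alpha+d)}.$$
*In that case (1) also estimates each derivative $\partial^rf$, $|r|\le s$, with risk $O(n^{-2(\alpha-|r|)/(2\alpha+d)})$.*

*If $T=1$ and $N\le n/2$, every continuous ensemble has $\mathcal R\ge1$. If continuity is not required, the infimum has order $n^{-2\alpha/(2\alpha+d)}+N^{-1}$ for every $T\ge1$.*

The first term in (2) is the classical minimax rate (Stone, 1980). Limiting the load adds only a parametric term $N^{-1}$. Demanding continuity turns that term into the rate of a nonparametric problem in dimension $d+1-T$.

### 3.3 The Size of the Jumps

**Theorem 2.** *Let $1\le T\le d$ and $k=d+1-T$. There is $c>0$ such that every convex ensemble with $T$ trees, load $N$ and risk $\mathcal R\le cN^{-2\alpha/(2\alpha+k)}$ satisfies*
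$$\mathcal J\ \ge\ c\max\Big\{\frac1N,\ \frac1{n\,\mathcal R^{d/(2\alpha)}}\Big\}.$$
*In particular, if $m/n^{(T-1)/(2\alpha+d)}\to\infty$ and $\mathcal R=O(n^{-2\alpha/(2\alpha+d)})$, then $\mathcal J\asymp\mathcal R$.*

### 3.4 Communication and Best-scored Selection

A *$B$-bit ensemble* is a predictor $\hat f_W$ of the following form. The candidates $\hat f_1,\dots,\hat f_{2^B}$ are continuous convex ensembles with $T$ trees and load $N$, each with its own partitions. The index $W$ is any measurable function of all responses. One can read $W$ as a message broadcast to the cells, or as the winner of a best-scored selection among whole forests.

Put $K=(n/\log n)^{d/(2\alpha+d)}$. The minimax rate in the supremum norm is $K^{-\alpha/d}$ (Stone, 1982).

**Theorem 3.** *Let $1\le T\le d$.*

*(a) For each $L\ge1$ there are $c,C>0$, depending also on $L$, with the following property. If $CK^{(T-1)/d}\log n\le m\le K$ and a $B$-bit ensemble satisfies*
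$$\sup_{f\in\mathcal H}\mathbb E_f\|\hat f_W-f\|_\infty\le LK^{-\alpha/d},\tag{3}$$
*then*
$$B+1\ge c\,\frac{m^{T/d}K^{1-T/d}}{(\log n)^{T+1}}.$$

*(b) There are constants $c,L>0$ such that, whenever $m\le cK$, an infinitely differentiable $B$-bit ensemble satisfies (3) with $B\lesssim m^{T/d}K^{1-T/d}\log n$.*

### 3.5 Cells of Arbitrary Shape

The next lower bound holds for a wider class of methods. In a *$(\rho,T)$-scheme of load $N$*, each of finitely many machines stores at most $N$ samples and serves a Borel subset of $\mathcal X$. Both are chosen without the responses. Each sample is stored at most $\rho$ times, and each point is served by at most $T$ machines. A sample is visible from $x$ if a machine serving $x$ stores it, and $\hat f(x)$ depends only on visible responses. A vertical ensemble is a $(T,T)$-scheme.

**Theorem 4.** *(a) If $\rho T\le d$, every continuous $(\rho,T)$-scheme of load $N$ has*
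$$\mathcal R\gtrsim N^{-2\alpha/(2\alpha+1)}.$$
*In particular, this holds for continuous vertical ensembles with arbitrary cells when $T^2\le d$.*

*(b) If $(T-1)^2>(d+T-1)\log(d+1)$, there is an infinitely differentiable vertical ensemble with $T$ trees and load $N$ such that*
$$\mathcal R\lesssim n^{-2\alpha/(2\alpha+d)}+N^{-1}.$$

### 3.6 Comments and Discussions

First, the results support the proposal of Hang et al. (2019) to use an ensemble, and they show that the number of trees need not grow with $n$. The required number does depend on the dimension. Their largest data set has $d=90$. In that dimension, making continuity free at every load takes $91$ convex partitions, while $24$ non-convex partitions suffice. Our constants depend on $d$ and $T$, so Theorem 2 leaves room for constant-factor reductions of the jumps by averaging.

Second, the usual ways around the definition in Section 2.2 face similar limits.

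- By Theorem 4(a), blending learners trained on disjoint data reaches the order $N^{-1}$ only if some query consults $d+1$ machines.
- If each query consults one machine and training regions overlap, some sample must be stored $d+1$ times.
- Suppose the partitions are grown from the responses, as in CART, by $O(m)$ cuts taken from a list of polynomial length. This amounts to $B=O(m\log n)$. If the rule is continuous on each possible partition, Theorem 3(a) excludes (3) whenever $T<d$ and $m=n^\gamma$ with $T-1<\gamma(2\alpha+d)<d$.

Third, the loss has to see every point. A bounded piecewise continuous predictor can be made continuous by pulling it to zero in a very thin neighborhood of the boundaries. This hardly changes its integrated error, but it replaces each jump by a spike.

Finally, we credit the ideas on which the proofs draw. Partitions of unity are a classical way to glue local fits (Babuška and Melenk, 1997). Shifted families of cubes go back to Kolmogorov (1957) and Ostrand (1965). Proposition 7 below is a waist-type statement. Its closest relatives are the theorems of Karasev (2013) and Matdinov (2013) on large monochromatic components in colored grids. Our cells may be much thinner than the scale of observation, and we argue directly from convexity. Lemma 8 is a Cramér–Rao argument of the kind used by Low (1995) and Derumigny and Schmidt-Hieber (2023). The random coloring in Lemma 9 is a standard device from the theory of set-pair inequalities.

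Topological bounds also arise in replicable learning (Chase et al., 2023; Dixon et al., 2023), where they concern the parameter space. Known limits on the number of machines (Liu et al., 2018) and on communication (Zhu and Lafferty, 2018) concern horizontal methods and do not involve continuity.

## 4 Error Analysis

### 4.1 Bounding the Error on a Leaf

**Lemma 5.** *Fix $\lambda\ge1$. Let $A\subset\mathcal X$ be an axis-parallel box with sides at most $h$ and $n|A|\ge C_1\log n$, where $C_1$ is a large constant. Let $x\in\mathcal X$ lie in the concentric $\lambda$-fold dilate of $A$. For $f\in\mathcal H$, the error $P_A(x)-f(x)$ is Gaussian with mean $O(h^\alpha)$ and variance $O(1/(n|A|))$.*

*If all sides have order $h$, the same holds for $h^{|r|}\partial^r(P_A-f)(x)$ with $|r|\le s$. The constants may depend on $\lambda$.*

### 4.2 Locating the Blind Points

The lower bounds for convex cells rest on the following fact.

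**Lemma 6.** *Let $\mathcal O$ be a finite family of bounded open convex subsets of $\mathbb R^T$, with no point in more than $T$ members. If $x$ is covered by $\mathcal O$, then some member containing $x$ has an uncovered point in its closure.*

Call $x\in(0,1)^d$ *$h$-blind* if every cell $V$ with $x\in\operatorname{int}V$ satisfies
$$n\,|V\cap Q(x,2h)|\le h^{-2\alpha}.$$
At such a point, the cells surrounding $x$ hold too little nearby data to estimate $f(x)$ much better than $h^\alpha$.

**Proposition 7.** *Consider a convex ensemble with $T\le d$ trees and load $N$. Put $k=d+1-T$ and $\Lambda=nh^{2\alpha+d}$. There is $c_2\in(0,1)$ such that $h$-blind points exist whenever $Nh^{2\alpha+k}\le c_2$. In that case one can find*
$$Z\gtrsim\min\{h^{-d},\ m^{T/d}h^{T-d}/\Lambda\}$$
*such points at mutual $\ell_\infty$-distances greater than $4h$.*

### 4.3 Bounding the Influence of the Samples

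Clipping a predictor to $[-1,1]$ preserves continuity and visibility, and it increases neither $\mathcal R$ nor $\mathcal J$. In the lower bounds we therefore assume $|\hat f|\le1$. For given $x$ and $f$, define the *influence* of sample $i$ by
$$b_i=\mathbb E_f[\hat f(x)\,\xi_i].$$
It vanishes if $\hat f(x)$ does not depend on $Y_i$. Bessel's inequality gives $\sum_ib_i^2\le\mathcal R$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals one on $Q(0,1/2)$ and is supported in $Q(0,1)$. There is $c_1\in(0,1)$ such that
$$f_\theta=c_1h^\alpha\sum_{z\in\mathbb Z^d}\theta_z\,\psi(\cdot/h-z)\tag{4}$$
and all its translates belong to $\mathcal H$ whenever $h\le1$ and $|\theta_z|\le1$ for all $z$.

**Lemma 8.** *Let $h\le1$ and $c_1h^\alpha\ge2\sqrt{\mathcal R}$. For each $x\in\mathcal X$ there is $f\in\mathcal H$ such that*
$$\sum_{X_i\in Q(x,h)}|b_i|\ge\frac12.$$
*In particular, $\hat f(x)$ depends on at least $1/(4\mathcal R)$ samples in $Q(x,h)$.*

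Let $I(x)$ be the set of samples visible from every point of some neighborhood of $x$ in $\mathcal X$. For a convex ensemble and $x\in(0,1)^d$, put $x_i(\tau)=x-\tau(X_i-x)$ and
$$G(x)=\{i:\ x_i(\tau)\in V_t(X_i)\text{ for some }t\text{ and some }\tau>0\}.$$
Taking $\tau$ small shows that $I(x)\subset G(x)$.

**Lemma 9.** *(a) In any continuous scheme, $\hat f(x)$ is a function of $(Y_i)_{i\in I(x)}$.*

*For a convex ensemble and $x\in(0,1)^d$, the following also hold.*

*(b) With at most $T\kappa\log n$ exceptions, every sample in $G(x)$ lies in a cell having $x$ as an interior point.*

*(c) For every $f\in\mathcal H$, we have $\sum_{i\notin G(x)}b_i^2\le4^T\mathcal J$.*

Under the hypothesis of Proposition 7, Assumption 1 gives $h\le1$ and $h^{-2\alpha}\ge\log n$. Hence, at an $h$-blind point $x$,
$$\nu(V\cap Q(x,2h))\le2\kappa h^{-2\alpha}\quad\text{whenever }x\in\operatorname{int}V.\tag{5}$$
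Together with Lemma 9(b), this yields
$$\#\{i\in G(x):X_i\in Q(x,2h)\}\le3T\kappa h^{-2\alpha}.\tag{6}$$

## 5 Proof

**Proof of Lemma 5.** Map $A$ affinely onto the unit cube. All norms on the polynomials of degree at most $s$ are equivalent. Hence there is an integer $j$ such that any such polynomial of supremum norm one has modulus at least $1/2$ throughout one of the $j^d$ congruent subcubes.

By Assumption 1, each subcube holds a number of samples of order $n|A|$. The Gram matrix of the monomials therefore has all its eigenvalues of order $n|A|$. It follows that
$$P_A(x)=\sum_{X_i\in A}\ell_i(x)Y_i,\qquad|\ell_i(x)|\lesssim\frac1{n|A|}$$
on the dilated box. When all sides have order $h$, the same bound holds for $h^{|r|}\partial^r\ell_i$. This gives the variance bounds.

The fit reproduces the Taylor polynomial of $f$ at $x$, which differs from $f$ by $O(h^\alpha)$ on $A$. This gives the bounds on the mean. ∎

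**Proof of Lemma 6.** Take $x=0$. Let $U$ be the union of the members containing $0$, and let $g$ be the minimum of their Minkowski gauges. Then $g$ is continuous, positively homogeneous and positive away from $0$, and $U=\{g<1\}$. Radial projection is a homeomorphism from $\Sigma=\{g=1\}$ onto the unit sphere. Each point of $\Sigma$ lies in the closure of a member containing $0$. So it suffices to show that $\Sigma$ is not covered.

Suppose that it is. Since $\Sigma\cap U=\emptyset$, it is covered by members that do not contain $0$. No point of $\Sigma$ lies in $T$ of these, because a nearby point of $U$ would then lie in $T+1$ members. For $T=1$ this is already a contradiction.

Let $T\ge2$. For each member $O$ not containing $0$, convexity and openness give a vector $u_O$ with $\langle u_O,y\rangle>0$ for all $y\in O$. Take a partition of unity $(\lambda_O)$ on $\Sigma$ subordinate to these members, and put
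$$u(y)=\sum_O\lambda_O(y)u_O.$$
Then $\langle u(y),y\rangle>0$ on $\Sigma$, so $u/\|u\|$ is homotopic to the radial projection. It thus has degree $\pm1$ and maps onto the sphere.

On the other hand, each $u(y)$ is a combination of at most $T-1$ of the finitely many vectors $u_O$. The image of $u$ therefore lies in a finite union of proper subspaces, and such a union cannot contain every direction. ∎

**Proof of Proposition 7.** For each cell $V$, let
$$O_V=\{x\in\operatorname{int}V:\ n|V\cap Q(x,2h)|>h^{-2\alpha}\}.$$
These sets are open, and no point lies in more than $T$ of them. The blind points are exactly the points of $(0,1)^d$ that they leave uncovered.

For $0\le\lambda\le1$, convexity of $V$ gives
$$V\cap Q(\lambda x+(1-\lambda)y,2h)\supset\lambda\big(V\cap Q(x,2h)\big)+(1-\lambda)\big(V\cap Q(y,2h)\big).$$
By the Brunn–Minkowski inequality, $O_V$ is convex.

*Step 1: each nonempty $O_V$ is thin in $T$ directions.* Let $\sigma_1\ge\dots\ge\sigma_d$ be the semi-axes of its John ellipsoid. Then $O_V$ contains an open $k$-dimensional ball of radius $\sigma_k$. It therefore contains at least $c(\sigma_k/h)^k$ points $x$ whose cubes $Q(x,2h)$ are disjoint. By Assumption 1,
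$$2\kappa N\ge n|V|\ge c(\sigma_k/h)^kh^{-2\alpha}.$$
Thus $\sigma_k^k\lesssim c_2$.

Let $\Pi_V$ be the orthogonal projection onto the span of the last $T=d-k+1$ axes. The set $\Pi_VO_V$ has diameter at most $2d\sigma_k$. Its $T$-dimensional volume is at most a constant times
$$\sigma_k\cdots\sigma_d\le(\sigma_1\cdots\sigma_d)^{T/d}\lesssim m^{-T/d}.$$

*Step 2: existence.* Given any $T$ orthogonal projections of rank $T$, all of them are injective on a generic $T$-dimensional subspace. The space of such tuples is compact. Hence there are a finite family $\mathcal F$ of $T$-dimensional subspaces and a constant $c_0>0$ with the following property. For every tuple $\Pi_1,\dots,\Pi_T$, some $F\in\mathcal F$ satisfies $\|\Pi_ty\|\ge c_0\|y\|$ for all $y\in F$ and all $t$.

Suppose $x\in[1/4,3/4]^d$ is not blind. Choose $F\in\mathcal F$ for the at most $T$ projections $\Pi_V$ with $x\in O_V$. If $c_2$ is small, each corresponding section $O_V\cap(x+F)$ has diameter less than $1/4$ and $T$-dimensional volume at most $Cm^{-T/d}$.

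Apply Lemma 6 inside $x+F$ to the sections of all the sets $O_V$. One of the sections containing $x$ has an uncovered point in its closure. This point lies in $(0,1)^d$, so it is blind.

*Step 3: counting.* Take a maximal family $x^1,\dots,x^Z$ of blind points at mutual distances greater than $4h$. The cubes $Q(x^a,4h)$ cover all blind points. If the closure of $O_V$ meets $Q(x^a,4h)$, then $n|V\cap Q(x^a,6h)|\ge h^{-2\alpha}$. For each $a$, this holds for at most $12^dT\Lambda$ cells.

Fix such a pair $(a,V)$ and a subspace $F\in\mathcal F$. Consider the sections of $O_V$ parallel to $F$ that have volume at most $Cm^{-T/d}$ and whose affine span meets $Q(x^a,4h)$. By Fubini's theorem, their union has volume $O(m^{-T/d}h^{d-T})$. By Step 2, these unions cover the non-blind points of $[1/4,3/4]^d$. Therefore
$$1\lesssim Zh^d+Z\Lambda\,m^{-T/d}h^{d-T},$$
which is the claimed bound. ∎

**Proof of Lemma 8.** Put $\varepsilon=c_1h^\alpha$ and consider the targets $\theta\varepsilon\psi((\cdot-x)/h)$ with $\theta\in[-1,1]$. The bias $e(\theta)=\mathbb E_\theta\hat f(x)-\theta\varepsilon$ satisfies $|e|\le\sqrt{\mathcal R}$. By the mean value theorem, $|e'(\theta)|\le\sqrt{\mathcal R}\le\varepsilon/2$ for some $\theta$. Differentiating the Gaussian density gives
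$$e'(\theta)=\varepsilon\Big(\sum_i\psi\big((X_i-x)/h\big)\,b_i-1\Big),$$
and the first claim follows. The second follows from Cauchy–Schwarz and $\sum_ib_i^2\le\mathcal R$. ∎

**Proof of Lemma 9.** (a) If $i\notin I(x)$, then $i$ is invisible from a sequence of points tending to $x$. Changing $Y_i$ alone leaves the predictions at these points unchanged. By continuity it leaves $\hat f(x)$ unchanged. Now change such responses one at a time.

(b) Suppose $x_i(\tau)\in V_t(X_i)$. Since $x$ is a strict convex combination of $X_i$ and $x_i(\tau)$, we have $V_t(X_i)=V_t(x)$. If $x$ is not interior to this cell, every supporting hyperplane of the cell at $x$ contains $X_i$. Fix one such hyperplane for each relevant $t$. By Assumption 1, each holds at most $\kappa\log n$ samples.

(c) Let $i\notin G(x)$. A ray meets each of the finitely many convex cells in an interval. Hence $V_t(x_i(\tau))$ is a fixed cell $V'_{t,i}$ for all small $\tau>0$. By the definition of $G(x)$, we have $V'_{t,i}\ne V_t(X_i)$.

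Color all cells red or blue, independently and uniformly. Let $E$ be the set of $i\notin G(x)$ such that, for every $t$, the cell $V_t(X_i)$ is red and $V'_{t,i}$ is blue. Each $i\notin G(x)$ belongs to $E$ with probability $4^{-T}$. So for some coloring,
$$\sum_{i\in E}b_i^2\ge4^{-T}\sum_{i\notin G(x)}b_i^2 .$$
If $E$ is empty, we are done. Otherwise pick $j\in E$. For small $\tau$, all cells containing $x_j(\tau)$ are blue, so no sample of $E$ is visible from that point. Thus $\mathbb E_f[\hat f(x_j(\tau))\xi_i]=0$ for $i\in E$. Bessel's inequality gives
$$\sum_{i\in E}b_i^2\le\mathbb E_f\big(\hat f(x)-\hat f(x_j(\tau))\big)^2 .$$
Let $\tau\downarrow0$. ∎

**Proof of Theorem 2.** Define $h$ by $h^{2\alpha}=D\mathcal R$, where $D=\max\{4c_1^{-2},48T\kappa\}$.

We begin with a bound valid for every ensemble, with any number of trees, whose risk satisfies $\mathcal R\le c/\log n$. Let $n_x$ be the number of samples in $Q(x,h)$ visible from $x$. Lemma 8 and Assumption 1 give
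$$\frac1{4\mathcal R}\le n_x\le\min\{TN,\ \kappa(2^dnh^d+\log n)\}.$$
For small $c$, this forces $nh^d\gtrsim1/\mathcal R\ge\log n$. Consequently,
$$n_x\lesssim\min\{N,\ n\mathcal R^{d/(2\alpha)}\},\qquad\mathcal R\gtrsim n^{-\frac{2\alpha}{2\alpha+d}}+N^{-1}.\tag{7}$$
The second bound is also true when $\mathcal R>c/\log n$, by Assumption 1.

Now assume the hypothesis of the theorem. For small $c$ it implies both $\mathcal R\le c/\log n$ and $Nh^{2\alpha+k}\le c_2$. Take an $h$-blind point $x$ from Proposition 7 and a target $f$ from Lemma 8. Split the sum in Lemma 8 according to whether $i\in G(x)$. Cauchy–Schwarz, (6) and Lemma 9(c) give
$$\frac12\le\sqrt{3T\kappa h^{-2\alpha}\mathcal R}+\sqrt{4^Tn_x\mathcal J}\le\frac14+\sqrt{4^Tn_x\mathcal J}.$$
Hence $\mathcal J\ge4^{-T-2}/n_x$, and (7) proves the inequality.

Under the final hypotheses of the theorem, $\mathcal R=o(N^{-2\alpha/(2\alpha+k)})$. The inequality then gives $\mathcal J\gtrsim n^{-2\alpha/(2\alpha+d)}$, while $\mathcal J\le4\mathcal R$ always holds. ∎

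**Proof of Theorem 1.** *Lower bounds.* The bound (7) holds for all ensembles. It settles the case $T\ge d+1$ and the case without continuity. A clipped continuous ensemble has $\mathcal J=0$ by bounded convergence. For $T\le d$, Theorem 2 therefore gives $\mathcal R>cN^{-2\alpha/(2\alpha+k)}$.

Let $T=1$ and $N\le n/2$. At most $2d\kappa\log n<n/2$ samples lie on $\partial\mathcal X$, so no cell contains $(0,1)^d$. By connectedness, some $x\in(0,1)^d$ is interior to no cell. Then $I(x)$ is empty, and $\hat f(x)$ is constant by Lemma 9(a). The targets $f\equiv\pm1$ give $\mathcal R\ge1$.

*Upper bounds.* In (1), choose
$$h\asymp\max\{n^{-1/(2\alpha+d)},N^{-1/(2\alpha+k)}\},\qquad w\asymp\min\{h,(N/n)^{1/q}\}.$$
Take the constant in $w$ so small that $w\le h$ and $\kappa(nw^q+\log n)\le N$. The load is then at most $N$. Every leaf $A=V'\times U$ satisfies
$$n|A|\asymp nw^qh^k\gtrsim\min\{nh^d,Nh^k\}\gtrsim h^{-2\alpha}\gtrsim N^{2\alpha/(2\alpha+d)},$$
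so Lemma 5 applies when $C_0$ is large. The value $\hat f(x)$ is a deterministic convex combination of values $P_A(x)$, with $x$ in the threefold dilate of $A$. Hence $\mathcal R\lesssim h^{2\alpha}$, which proves (2).

Comparing the two terms in (2) gives the condition on $m$. Under that condition, $w\asymp h\asymp n^{-1/(2\alpha+d)}$. At each point, boundedly many weights are nonzero, and their derivatives of order $j$ are $O(h^{-j})$. Leibniz's rule and Lemma 5 give the bound for $\partial^r(\hat f-f)$.

Without continuity, use one partition into cubes $V$ of side
$$w\asymp\min\{n^{-1/(2\alpha+d)},(N/n)^{1/d}\},\tag{8}$$
with a small constant, and predict $P_V$ on $V$. Lemma 5 gives
$$\mathcal R\lesssim w^{2\alpha}+(nw^d)^{-1}\lesssim n^{-2\alpha/(2\alpha+d)}+N^{-1}.\qquad∎$$

**Proof of Theorem 3.** (a) Let $h$ satisfy $Nh^{2\alpha+k}\le c_2$ and $\Lambda=nh^{2\alpha+d}\ge1$. Put $\varepsilon=c_1h^\alpha$. Draw the target from (4), with independent $\theta_z$ uniform on $[-1,1]$. We claim that there is a constant $\delta\in(0,1)$, not depending on $L$, such that each fixed candidate $\hat f_j$ satisfies
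$$\mathbb P(\|\hat f_j-f_\theta\|_\infty\le\delta\varepsilon)\le\exp(-Z\Lambda^{-T}/2).\tag{9}$$
Here $x^1,\dots,x^Z$ are the blind points that Proposition 7 provides for this candidate. Their cubes $Q_a=Q(x^a,2h)$ are disjoint.

The prediction at one blind point may use data near another, so we first thin the family. Mark each cell independently with probability $1/\Lambda$. Let $\mathcal S$ be the set of $a$ for which all cells having $x^a$ as an interior point are marked. Then $\mathbb E\,\#\mathcal S\ge Z\Lambda^{-T}$. Put
$$\Gamma=\bigcup_{a\in\mathcal S}G(x^a),\qquad M=\#\Big\{i\in\Gamma:X_i\in\bigcup_{a\in\mathcal S}Q_a\Big\}.$$

Given $a\in\mathcal S$, the cells not having $x^a$ as an interior point are still marked with probability $1/\Lambda$. By (5), the conditional expected number of samples of $Q_a$ in marked cells is at most
$$2T\kappa h^{-2\alpha}+T\nu(Q_a)/\Lambda\lesssim h^{-2\alpha}.$$
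By Lemma 9(b), all but $T\kappa(\log n)\,\#\mathcal S$ samples of $\Gamma$ lie in marked cells. Hence $\varepsilon^2\,\mathbb EM\le C_3\,\mathbb E\,\#\mathcal S$ for a constant $C_3$.

Some marking makes $\#\mathcal S-\varepsilon^2M/(2C_3)$ at least as large as its mean. For this marking,
$$\#\mathcal S\ge Z\Lambda^{-T}/2,\qquad\varepsilon^2M\le2C_3\,\#\mathcal S .$$

For $a\in\mathcal S$, choose $z_a\in\mathbb Z^d$ with $\|x^a/h-z_a\|_\infty\le1/2$. The corresponding bump equals one at $x^a$ and is supported in $Q_a$. Condition on all coefficients other than these $\theta_{z_a}$. By Lemma 9(a), the values $\hat f_j(x^a)$, $a\in\mathcal S$, depend only on $Y_\Gamma=(Y_i)_{i\in\Gamma}$. Let $E$ be the event that all of them are within $\delta\varepsilon$ of $f_\theta(x^a)$.

Let $\mathbb P_0$ be the law under which the $\theta_{z_a}$ keep their prior, while $Y_\Gamma$ is generated independently with these coefficients set to zero. Given $Y_\Gamma$, the event $E$ confines each $\theta_{z_a}$ to an interval of length $2\delta$. Thus $\mathbb P_0(E)\le\delta^{\#\mathcal S}$.

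The true law shifts at most $M$ Gaussian means, each by at most $\varepsilon$. Its likelihood ratio therefore has second moment at most $e^{\varepsilon^2M}$ under $\mathbb P_0$. By Cauchy–Schwarz,
$$\mathbb P(E)\le(\delta e^{2C_3})^{\#\mathcal S/2}.$$
Taking $\delta=e^{-2C_3-2}$ proves (9).

Now define $h$ by $\delta c_1h^\alpha=2LK^{-\alpha/d}$. Then $h\asymp K^{-1/d}$ and $1\le\Lambda\asymp\log n$. Moreover,
$$Nh^{2\alpha+k}=\Lambda h^{1-T}/m\le c_2$$
if the constant $C$ of the theorem is large. Since $m\le K$, Proposition 7 gives $Z\gtrsim m^{T/d}K^{1-T/d}/\log n$ for every candidate.

By (3) and Markov's inequality, some candidate is within $\delta\varepsilon$ of the target with probability at least $1/2$. A union bound and (9) give
$$\frac12\le2^B\exp\big(-c\,m^{T/d}K^{1-T/d}(\log n)^{-T-1}\big),$$
which proves (a).

(b) Divide $\mathcal X$ into cubes $U$ of side $h\asymp K^{-1/d}$. Let $U^+$ be the threefold dilate of $U$, and take $(\zeta_U)$ as in Section 2.3, now in all $d$ coordinates.

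Choose a multiple $H$ of $Th$ such that $H\asymp m^{-1/d}$, $H\ge4Th$ and $\kappa(nH^d+\log n)\le N$. This is possible when $m\le cK$. Tree $t$ cuts every coordinate at the points $H(j+t/T)$, $j\in\mathbb Z$, that lie in $(0,1)$.

Call $U$ *exceptional* if no cell contains $U^+\cap\mathcal X$. In each coordinate, $U^+$ meets the cuts of at most one tree. An exceptional cube is therefore within $3h$ of a cut in $T$ distinct coordinates. So the number of exceptional cubes is
$$O(H^{-T}h^{T-d})=O(m^{T/d}K^{1-T/d}).$$

For each exceptional $U$ with center $x_U$, expand $P_U$ in the variable $(x-x_U)/h$. Clip its coefficients to $[-1,1]$, round them to multiples of $h^\alpha$, and broadcast the resulting polynomial $\tilde P_U$. This takes $O(\log n)$ bits. For all other cubes put $\tilde P_U=P_U$. For every value of the message, $\sum_U\zeta_U\tilde P_U$ is a smooth convex ensemble of load $N$.

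In the same variable, the Taylor coefficients of $f$ at $x_U$ lie in $[-1,1]$. Clipping therefore does not increase the coefficient errors. By Lemma 5 and the Gaussian maximal inequality, the expected supremum error is
$$O\Big(h^\alpha+\sqrt{\log n/(nh^d)}\Big)=O(K^{-\alpha/d}).\qquad∎$$

**Proof of Theorem 4.** (a) We use Lebesgue's covering theorem (Hurewicz and Wallman, 1941). It states that if finitely many relatively open sets cover $[0,1]^d$ and no point lies in more than $d$ of them, then one of them meets two opposite faces.

Define $h$ by $c_1h^\alpha=2\sqrt{\mathcal R}$. We may assume $h\le1$, since otherwise $\mathcal R\gtrsim1$. By Lemmas 8 and 9(a), each $I(x)$ contains at least $1/(4\mathcal R)$ samples of $Q(x,h)$. Compactness then gives a radius $\eta>0$ with the following property. For every $x\in\mathcal X$, at least $1/(4\mathcal R)$ samples of $\operatorname{int}Q(x,3h)$ are visible from all of $Q(x,\eta)\cap\mathcal X$.

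Let $\varphi_j(x)$ be the fraction of the volume of $Q(x,\eta)\cap\mathcal X$ served by machine $j$. These functions are continuous, and their sum is at most $T$. Call machine $j$ *heavy* at $x$ if $\varphi_j(x)>T/(\rho T+1)$. At most $\rho T$ machines are heavy at any point. Each of the samples above is stored on a machine with $\varphi_j(x)\ge1/\rho$, and such a machine is heavy.

Let $O_j$ be the set of $x$ at which machine $j$ is heavy and stores at least $1/(4\rho T\mathcal R)$ samples of $\operatorname{int}Q(x,3h)$. The sets $O_j$ are relatively open and cover $\mathcal X$. No point lies in more than $\rho T\le d$ of them.

Apply Lebesgue's theorem to a finite subcover by their connected components. A component of some $O_j$ joins two opposite faces. It contains at least $1/(7h)$ points whose cubes $Q(x,3h)$ are disjoint. Hence
$$N\ge\frac1{28\rho T\,\mathcal Rh}\gtrsim\mathcal R^{-1-1/(2\alpha)},$$
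which proves (a).

(b) Put $T_0=T-1$. We first construct $T_0$ partitions of $\mathbb R^d$ at unit scale.

*Step 1: tilings in general position.* Take a $\mathbb Z^d$-periodic triangulation with barycentric coordinate functions $\lambda_v$. Assign $x$ to the lexicographically first vertex maximizing $\lambda_v(x)$. This gives a periodic tiling with bounded tiles.

Let $\mu(x)$ be the number of maximizing vertices. A small neighborhood of $x$ meets only the tiles of these vertices, and they belong to one simplex. The set $\{\mu\ge j\}$ lies in countably many affine subspaces of codimension $j-1$.

Generic translates of affine subspaces whose codimensions sum to more than $d$ have empty intersection. We can therefore fix shifts $y_1,\dots,y_{T_0}$ such that
$$\sum_t\big(\mu(x-y_t)-1\big)\le d\quad\text{for all }x.$$
By periodicity and compactness, there is $\eta>0$ such that the numbers $\mu_t$ of tiles of the $t$-th shifted tiling meeting any ball of radius $\eta$ satisfy $\sum_t\mu_t\le d+T_0$.

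*Step 2: local covers by one cell from each partition.* Shrink the unshifted triangulation and tiling by an integer factor, so that the simplices have diameter less than $\eta$. Define $\mathcal V_t$ by grouping these fine tiles according to the tile of the $t$-th shifted tiling that contains their vertex.

Each point has a neighborhood meeting at most $d+1$ fine tiles, whose vertices lie in a ball of radius $\eta$. For each $t$, choose one of the $\mu_t$ corresponding cells, independently and uniformly. A given one of these fine tiles lies in none of the chosen cells with probability
$$\prod_t\Big(1-\frac1{\mu_t}\Big)\le\exp\Big(-\frac{T_0^2}{d+T_0}\Big)<\frac1{d+1}.$$
So some choice covers the whole neighborhood.

By compactness, we obtain a periodic, locally finite open cover by sets $O$ of diameter at most one, such that
$$O\subset V_1^O\cup\dots\cup V_{T_0}^O,\qquad V_t^O\in\mathcal V_t.$$
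Each $V_t^O$ lies within bounded distance of $O$. Let $(\phi_O)$ be a periodic smooth partition of unity subordinate to this cover.

*Step 3: shared data.* Rescale everything by a factor $w$ as in (8), with $1/w$ an integer, and restrict to $\mathcal X$. Let $\mathcal V_T$ be the grid of cubes $U$ of side $w$. Call the concentric cube of side $w/2$ the *core* of $U$.

For each $O$ meeting $\mathcal X$, reserve a cube $A_O$ inside the core of a grid cube that meets $O$. Boundedly many sets $O$ meet a given grid cube, so the $A_O$ can be chosen disjoint with sides of order $w$. In each partition $\mathcal V_t$, $t\le T_0$, move $A_O$ into the cell $V_t^O$. Cells still have diameter $O(w)$, so the load is at most $N$ if the constant in (8) is small.

Let $\omega:\mathcal X\to[0,1]$ be smooth, equal to one on the cores, and zero near the faces of the grid cubes. Put
$$\hat f=\omega\sum_U\mathbf 1_UP_U+(1-\omega)\sum_O\phi_OP_{A_O}.$$
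This function is smooth, and its first term uses only samples in $V_T(x)$.

If $(1-\omega(x))\phi_O(x)\ne0$, then $x$ lies in $O$ and has not been moved. It therefore lies in some $V_t^O$, which now contains $A_O$. Thus $\hat f$ is a vertical ensemble with $T$ trees.

Finally, $\hat f(x)$ is a deterministic convex combination of fits on cubes of side $\asymp w$ within distance $O(w)$ of $x$. Lemma 5 gives $\mathcal R\lesssim w^{2\alpha}+(nw^d)^{-1}$, as required. ∎

## 6 Conclusion

We determined the statistical cost of removing boundary discontinuities with a forest of convex partitions. With $2\le T\le d+1$ trees, each machine in effect faces a nonparametric problem of dimension $d+1-T$. With $d+1$ trees, the forest can be smooth, rate-optimal and trained without communication, on cells as small in order as those of the best discontinuous method. With fewer trees and equally small cells, a rate-optimal forest must jump, communicate or use non-convex cells.

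Two logarithmic gaps remain: the one in Theorem 3, and the one between $\sqrt d$ and $\sqrt{d\log d}$ in Theorem 4. We have also not determined the optimal integrated risk when the forest must obey a prescribed modulus of continuity.
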